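# A Short Proof of the Structure of Optimal Power Allocation for Average Detection Probability over Flat Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given for the characterization, due to Sarıtaş, Dulek, Sezer, Gezici, and Yüksel, of the power allocation that maximizes the average probability of coherent detection in Gaussian noise. Perfect channel knowledge, a fading distribution without atoms, and an average power limit below the (possibly infinite) peak limit are assumed. The optimal policy is regarded as a function on all positive channel gains. It is shown that the optimal received signal-to-noise ratio increases with the gain, and that the optimal power is an explicit unimodal function of this ratio. For false alarm probabilities $\alpha\ge\mathcal Q(2)$, the policy is continuous and first rises and then falls, possibly with a plateau at the peak power. For $\alpha<\mathcal Q(2)$, it is continuous except for at most one upward jump. The published assertion that this jump always occurs is shown to fail under a tight peak limit, and a necessary and sufficient condition for the jump is obtained. Existence, almost sure uniqueness, and strong duality follow from the same argument.**

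***Index Terms*– Detection probability, power allocation, fading, Neyman-Pearson, monotone comparative statics.**

## I. Introduction

A transmitter that knows the state of a fading channel can save power in some states and spend it in others. For ergodic capacity, the best such rule is water-filling [1]. In [2], the corresponding rule for parallel channels with arbitrary inputs is derived by inverting the marginal gain as a function of the received signal-to-noise ratio (SNR). Both problems have concave objectives. The detection probability of a Neyman-Pearson (NP) receiver behaves differently. In [3], it is shown to be concave, then convex, and then concave again in the signal power when the false alarm probability is below $\mathcal Q(2)\approx0.023$.

The resulting allocation problem over fading channels is studied in [4], whose Theorems 1 and 2 describe the optimal policy. That proof has three stages. First, strong duality is obtained from the Lyapunov–Blackwell convexity theorem, following [5] (see also [6]). Next, the optimality conditions are converted into a differential equation, and continuity is deduced from an existence and uniqueness theorem. Finally, five ranges of the channel gain are examined, and the jump is located by differentiating the difference between the scores of two candidate solutions. To the best of the author's knowledge, no other proof has appeared. Without the peak constraint, the problem is also a form of nonconcave utility maximization, which is treated via concave envelopes in [7].

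In this paper, all three stages are replaced by one elementary lemma on the received SNR. The main contributions are as follows:

- It is shown that two competing optimal SNRs must lie on opposite sides of one fixed level. Since the optimal SNR increases with the gain, such a tie occurs at most once, with or without a peak constraint (Lemma 1).
- For fading distributions without atoms, existence, almost sure uniqueness, and strong duality are then obtained from the intermediate value theorem (Proposition 1).
- Both structure theorems of [4] are derived without differentiating the policy (Theorems 1 and 2). One correction is unavoidable. As printed, [4, Theorem 2] asserts a jump for every peak limit, which is false (Sec. IV). Here the jump is proved in exactly the cases in which it occurs.

The tools are classical. The exchange argument in Lemma 1(b) is the basic step of monotone comparative statics [8], Lemma 2(a) is a case of Berge's maximum theorem [9], and inequality (9) is Everett's multiplier argument [10]. Tuning a multiplier to meet a budget is standard in water-filling and in utility maximization. The inflection points are taken from [3], and identity (8) is a rearrangement of the stationarity condition in [4]. All of these facts are proved below.

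Sec. II states the problem, Sec. III solves it, Sec. IV gives an exactly solvable example, and Sec. V concludes.

## II. Problem Formulation

A receiver observes a real scalar $Y$ and tests

$$\mathcal H_0: Y=\sigma N,\qquad \mathcal H_1: Y=\sqrt P\,h+\sigma N, \tag{1}$$

where $N\sim\mathcal N(0,1)$, $P$ is the transmit power, and $h\neq0$ and $\sigma>0$ are known at both ends. Let $\gamma\triangleq h^2/\sigma^2$, let $\alpha\in(0,1)$ be the false alarm probability, and let $q\triangleq\mathcal Q^{-1}(\alpha)$, where $\mathcal Q$ is the standard Gaussian tail function. The detection probability of the NP test [11] depends on $P$ and $\gamma$ only through the received SNR $u=\gamma P$, and it equals

$$F(u)\triangleq\mathcal Q\left(q-\sqrt u\right). \tag{2}$$

The gain $\gamma>0$ is random, and its distribution is assumed to have no atoms. This includes every distribution with a density, as considered in [4]. For $0<\overline P<P_{peak}\le\infty$, the problem is

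$$\sup_{P(\cdot)}\ \mathbb E\big[F(\gamma P(\gamma))\big]\quad\text{s.t.}\quad\mathbb E[P(\gamma)]\le\overline P, \tag{3}$$

over measurable policies with values in $[0,P_{peak}]$. The case $P_{peak}=\infty$ means that there is no peak constraint, and $[0,\infty]$ is then read as $[0,\infty)$. The dual problem is to minimize

$$g(\lambda)\triangleq\sup_{P(\cdot)}\ \mathbb E\big[F(\gamma P(\gamma))-\lambda P(\gamma)\big]+\lambda\overline P \tag{4}$$

over $\lambda\ge0$.

**Remark 1:** A solution of (3) is determined only up to a null set. The shape statements below concern one solution, which is constructed on all of $(0,\infty)$, the range also used in the proofs of [4]. If $\gamma$ is confined to a smaller interval, the transmitter uses the restriction of this solution, which may display only part of its shape.

## III. Optimal Power Allocation

### A. Properties of the Detection Probability

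For $u>0$, define

$$f(u)\triangleq F'(u)=\frac{e^{-(q-\sqrt u)^2/2}}{2\sqrt{2\pi u}},\qquad k(u)\triangleq uf(u). \tag{5}$$

The function $f$ is positive and continuous, and $f(u)\to\infty$ as $u\to0$. With $u=t^2$,

$$\frac{d}{dt}\ln f(t^2)=q-t-\frac1t,\qquad\frac{d}{dt}\ln k(t^2)=q-t+\frac1t. \tag{6}$$

The signs of these two expressions give the following properties.

**(P1)** If $q\le2$, that is, $\alpha\ge\mathcal Q(2)$, then $f$ is strictly decreasing. If $q>2$, then $f$ strictly decreases on $(0,u_1]$, strictly increases on $[u_1,u_2]$, and strictly decreases on $[u_2,\infty)$, where $u_{1,2}\triangleq\big(q\mp\sqrt{q^2-4}\big)^2/4$.

**(P2)** For every $q$, the function $k$ strictly increases on $(0,u_0]$ and strictly decreases on $[u_0,\infty)$, where $u_0\triangleq\big(q+\sqrt{q^2+4}\big)^2/4$. By (5), it tends to zero at both ends.

### B. Dual Decomposition

Fix $\lambda>0$. In terms of the received SNR, maximizing the integrand of (4) at a given $\gamma$ amounts to

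$$\max_{0\le u\le\gamma P_{peak}}H(u),\qquad H(u)\triangleq F(u)-\frac{\lambda}{\gamma}\,u. \tag{7}$$

Since $F$ is bounded and continuous, the solutions of (7) form a nonempty compact set. They are called the *maximizers at $\gamma$*, and $\gamma$ is called a *tie* if there is more than one. Let $u_\lambda(\gamma)$ be the largest maximizer, and let $P_\lambda(\gamma)\triangleq u_\lambda(\gamma)/\gamma$.

**Lemma 1.** *Let $\lambda>0$, and let $u$ be a maximizer at $\gamma$.*

*(a) The maximizer $u$ is positive and satisfies*

$$\frac u\gamma=\min\left\{P_{peak},\ \frac{k(u)}{\lambda}\right\}. \tag{8}$$

*(b) If $u'$ is a maximizer at $\gamma'>\gamma$, then $u'>u$.*

*(c) If $q>2$ and $u<\gamma P_{peak}$, then $u\notin[u_1,u_2]$.*

*(d) If $u'>u$ is another maximizer at $\gamma$, then $q>2$ and $u<u_1<u'$. Consequently, there is at most one tie.*

*Proof:* (a) Since $H'=f-\lambda/\gamma$ is positive near zero, $u>0$. Hence $f(u)\ge\lambda/\gamma$, with equality if $u<\gamma P_{peak}$. Multiplying by $u/\lambda$ gives (8).

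(b) By (8), $u$ determines $\gamma$, so $u'\ne u$. If $u'<u$, then both points are feasible at both gains. The optimality of $u$ at $\gamma$ and of $u'$ at $\gamma'$ gives

$$\frac\lambda\gamma\le\frac{F(u)-F(u')}{u-u'}\le\frac{\lambda}{\gamma'},$$

which contradicts $\gamma<\gamma'$.

(c) Here $u$ is an interior local maximizer, so $H'(u)=0$. By (P1), $H$ is strictly convex on $[u_1,u_2]$. If $u$ were in this interval, every other point of the interval would have a larger value of $H$, including feasible points near $u$.

(d) Since $u<u'\le\gamma P_{peak}$, the proof of (a) gives $f(u)=\lambda/\gamma\le f(u')$. Thus $f$ is not strictly decreasing on $[u,u']$, and (P1) forces $q>2$, $u<u_2$, and $u'>u_1$. Then (c) gives $u<u_1$. If $\gamma<\gamma'$ were both ties, there would be a maximizer above $u_1$ at $\gamma$ and one below $u_1$ at $\gamma'$, contrary to (b). ■

By (8) and (P2), $P_\lambda(\gamma)\le k(u_0)/\lambda$ for all $\gamma$. This bound supplies the compactness needed next.

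**Lemma 2.** *(a) The map $(\lambda,\gamma)\mapsto P_\lambda(\gamma)$ is continuous at every $(\lambda,\gamma)\in(0,\infty)^2$ such that $\gamma$ is not a tie for $\lambda$.*

*(b) For fixed $\lambda$, $u_\lambda(\gamma)\to0$ as $\gamma\to0$ and $u_\lambda(\gamma)\to\infty$ as $\gamma\to\infty$. For fixed $\gamma$, $P_\lambda(\gamma)\to P_{peak}$ as $\lambda\to0$.*

*Proof:* (a) Let $(\lambda_n,\gamma_n)\to(\lambda,\gamma)$. The sequence $p_n\triangleq P_{\lambda_n}(\gamma_n)$ is bounded, and

$$F(\gamma_np_n)-\lambda_np_n\ge F(\gamma_np)-\lambda_np\quad\text{for all }p\in[0,P_{peak}].$$

Hence, for any limit point $p_\infty$ of this sequence, $\gamma p_\infty$ is a maximizer at $\gamma$. As $\gamma$ is not a tie, $p_\infty=P_\lambda(\gamma)$.

(b) The first limit follows from $u_\lambda(\gamma)\le\gamma k(u_0)/\lambda$. For any $U>0$, the infimum of $f$ on $(0,U]$ is positive. Once $\lambda/\gamma$ is below this infimum, $H$ strictly increases on $[0,U]$, so $u_\lambda(\gamma)\ge\min\{U,\gamma P_{peak}\}$. This gives the other two limits. ■

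### C. Strong Duality

By Lemma 1(b), $u_\lambda$ is monotone, so $P_\lambda$ is measurable. Let $m(\lambda)\triangleq\mathbb E[P_\lambda(\gamma)]$.

**Proposition 1.** *Under the assumptions of Sec. II, there is exactly one $\lambda^*>0$ with $m(\lambda^*)=\overline P$. The policy $P^*\triangleq P_{\lambda^*}$ solves (3), every solution equals $P^*$ almost surely, and the duality gap is zero.*

*Proof:* For each $\lambda$, the ties have probability zero by Lemma 1(d). Hence $m$ is continuous by Lemma 2(a) and bounded convergence. Also, $m(\lambda)\le k(u_0)/\lambda\to0$ as $\lambda\to\infty$, whereas $m(\lambda)\to P_{peak}>\overline P$ as $\lambda\to0$ by Lemma 2(b) and Fatou's lemma. Therefore, a root $\lambda^*$ exists. For any feasible policy $P$,

$$\begin{aligned}\mathbb E[F(\gamma P)]&\le\mathbb E[F(\gamma P)-\lambda^*P]+\lambda^*\overline P\\&\le\mathbb E[F(\gamma P^*)-\lambda^*P^*]+\lambda^*\overline P=\mathbb E[F(\gamma P^*)].\end{aligned} \tag{9}$$

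Thus $P^*$ is optimal. Equality requires $\gamma P(\gamma)$ to be a maximizer almost surely, so that $P=P^*$ almost surely. The second line of (9) equals $g(\lambda^*)$, and every $g(\lambda)$ is an upper bound on (3), so the gap is zero.

Finally, two roots yield almost surely the same policy. Since $\overline P<P_{peak}$, they yield a common value $p<P_{peak}$ at some $\gamma$. By (8), both roots equal $k(\gamma p)/p$. ■

In particular, the optimal value is a minimum of affine functions of $\overline P$, so it is concave on $(0,P_{peak})$, as in [4, Proposition 1].

### D. Characterization of Optimal Power Allocation

The following theorems describe $P^*$ on $(0,\infty)$ under the assumptions of Sec. II.

**Theorem 1.** *Let $\mathcal Q(2)\le\alpha<1$. Then $P^*$ is continuous, tends to zero as $\gamma\to0$ and as $\gamma\to\infty$, and has one of two forms:*

- *(i) If $k(u_0)\le\lambda^*P_{peak}$, it strictly increases up to $\gamma=\lambda^*/f(u_0)$ and strictly decreases afterwards.*
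- *(ii) Otherwise, let $a<b$ be the two solutions of $k(u)=\lambda^*P_{peak}$. Then $P^*$ strictly increases up to $\gamma=a/P_{peak}$, equals $P_{peak}$ on $[a/P_{peak},\,b/P_{peak}]$, and strictly decreases afterwards.*

*Proof:* See Appendix A. ■

For $\alpha<\mathcal Q(2)$, let $I_j(\gamma)\triangleq u_j/\gamma$ for $j=1,2$. These are the inflection points of the detection probability as a function of the power.

**Theorem 2.** *Let $0<\alpha<\mathcal Q(2)$.*

- *(i) If*

$$\lambda^*P_{peak}>k(u_1), \tag{10}$$

  *which always holds when $P_{peak}=\infty$, then $P^*$ has exactly one discontinuity, and it is an upward jump.*
- *(ii) If (10) fails, then $P^*$ is continuous and has the form in Theorem 1(ii).*
- *(iii) Wherever $P^*(\gamma)<P_{peak}$, and hence everywhere when $P_{peak}=\infty$, either $P^*(\gamma)<I_1(\gamma)$ or $P^*(\gamma)>I_2(\gamma)$.*

*Proof:* See Appendix B. ■

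Condition (10) can also be expressed in terms of the power budget.

**Corollary 1.** *Let $\alpha<\mathcal Q(2)$ and $P_{peak}<\infty$. Put $\lambda_c\triangleq k(u_1)/P_{peak}$ and $\overline P_c\triangleq m(\lambda_c)>0$. Then $P^*$ has a jump on $(0,\infty)$ if and only if $\overline P<\overline P_c$. If $\Pr[\gamma<\epsilon]>0$ for every $\epsilon>0$, as in Rayleigh fading, then $\overline P_c<P_{peak}$, so both cases occur.*

*Proof:* By Proposition 1 and its proof, $m-\overline P$ is continuous, is positive near zero, is negative for large $\lambda$, and vanishes only at $\lambda^*$. Hence (10), which reads $\lambda^*>\lambda_c$, is equivalent to $m(\lambda_c)>\overline P$. The last claim holds because $P_{\lambda_c}(\gamma)\to0$ as $\gamma\to0$, by (8), (P2), and Lemma 2(b). ■

**Remark 2:** In the notation of [4], $\gamma_u=\lambda^*/f(u_1)$, and (10) reads $P_{peak}>I_1(\gamma_u)$. The argument in [4, Appendix B] relies on the inequality $\mathcal S(\gamma_u)<0$ for the score difference $\mathcal S$, and that inequality holds only under this condition. Thus (10) is the hypothesis missing from [4, Theorem 2].

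## IV. Numerical Example

Let $\alpha=\mathcal Q(5/2)\approx0.0062$ and $P_{peak}=1$, and let $\gamma$ be uniform on $(0,2)$. Then $u_1=1/4$, $u_0>8$, and $\lambda_c=k(1/4)$. At $\overline P=\overline P_c$, the multiplier is $\lambda_c$, and Theorem 2(ii) applies with $a=1/4$ and $b>8$. Hence $P_{\lambda_c}=1$ on $[1/4,2]$.

For $\gamma<1/4$, write $u_{\lambda_c}(\gamma)=t^2$ with $0<t<1/2$. Then (8) gives $\gamma=\lambda_c/f(t^2)$, and (6) gives

$$\int_0^{1/4}P_{\lambda_c}(\gamma)\,d\gamma=\int_0^{1/4} u_{\lambda_c}(\gamma)\,\frac{d\gamma}{\gamma}=\int_0^{1/2}t^2\left(t+\frac1t-\frac52\right)dt=\frac7{192}.$$

Therefore,

$$\overline P_c=\frac12\left(\frac7{192}+\frac74\right)=\frac{343}{384}\approx0.893.$$

For $\overline P=0.9$, all the hypotheses of [4, Theorem 2] hold, yet Corollary 1 shows that the optimal policy has no jump.

## V. Conclusions and Extensions

For fading distributions without atoms, the structure of the optimal policy has been derived from three facts: the optimal received SNR increases with the gain, it determines the power through (8), and a tie must straddle $u_1$. The same facts have given strong duality and the exact condition for a jump.

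Identity (8) holds at every false alarm level. Hence, even when it jumps, $P^*$ is nondecreasing while the received SNR is at most $u_0$ and nonincreasing once that SNR exceeds $u_0$.

## Appendix

Throughout, $u^*\triangleq u_{\lambda^*}$. By Lemma 1(b) and Lemma 2(b), $u^*$ is strictly increasing, with limits $0$ and $\infty$.

### A. Proof of Theorem 1

Since $q\le2$, there is no tie by Lemma 1(d), so $u^*$ is continuous by Lemma 2(a). It is therefore an increasing homeomorphism of $(0,\infty)$ onto itself. By (8),

$$P^*(\gamma)=\min\big\{P_{peak},\ k(u^*(\gamma))/\lambda^*\big\}.$$

Thus $P^*$ is the function $\min\{P_{peak},k/\lambda^*\}$ after an increasing continuous change of variable. By (P2), this function vanishes at both ends. It has a single maximum at $u_0$ in case (i) and a plateau on $[a,b]$ in case (ii), and it is strictly monotone on either side. The stated breakpoints follow from $\gamma=u^*/P^*$. ■

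### B. Proof of Theorem 2

Part (iii) is Lemma 1(c). By Lemma 1(d) and Lemma 2(a), $u^*$ has at most one discontinuity. Since $u^*$ is increasing, a discontinuity is an upward jump of $u^*$, and hence of $P^*=u^*/\gamma$. It remains to decide when $u^*$ is continuous.

Suppose that $u^*$ is continuous. Then $u^*(\gamma)=u_1$ for some $\gamma$. Lemma 1(c) forces $P^*(\gamma)=P_{peak}$, and (8) gives $k(u_1)\ge\lambda^*P_{peak}$. This proves (i).

Conversely, suppose that $k(u_1)\ge\lambda^*P_{peak}$, and let $\gamma_1\triangleq u_1/P_{peak}$. The feasible set at $\gamma_1$ is $[0,u_1]$, and on $(0,u_1]$ we have $f\ge f(u_1)\ge\lambda^*/\gamma_1$. So $u_1$ is a maximizer at $\gamma_1$. All maximizers at gains $\gamma\le\gamma_1$ are at most $u_1$ by feasibility, and all maximizers at gains $\gamma>\gamma_1$ exceed $u_1$ by Lemma 1(b). By Lemma 1(d), there is no tie, so $u^*$ is continuous. The argument of Appendix A now applies, with $k(u_0)>k(u_1)\ge\lambda^*P_{peak}$. This proves (ii). ■
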